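# When the Mean Splits: A Closed-Form Proof of Sharpness in Adaptive Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive mixing with a retained input converges when its weights vary slowly enough. Anonymous (2026) shows that the resulting threshold is sharp: two attracting equilibria can coexist arbitrarily close to it. We give a short proof of the full theorem from one explicit $2\times2$ matrix. Its state-dependent part has identical rows, so the difference between the two tokens evolves by an affine rule and their mean by an odd one. Both equilibria then have closed forms. The threshold is exceeded because $\sin\delta<\delta$, it is approached because $\delta/\sin\delta\to1$, and the equilibria attract because $\delta<\tan\delta$. No smoothing, root-finding, or bifurcation theorem is needed.

## 1 Introduction

An adaptive mixer averages its current states, using weights computed from those states, and adds back a fraction of its input. The retained input contracts the iteration, while the changing weights can expand it. The main theorem of Anonymous (2026, Theorem 1) identifies where the first effect stops being guaranteed to dominate.

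Convergence below the threshold is a direct application of Banach's theorem. The work lies in sharpness, which requires smooth stochastic weights with two attracting equilibria and a Lipschitz constant only slightly above the threshold. The original argument lets the mean of two tokens contract and arranges three fixed points for their *contrast*, or half-difference.

We exchange these roles: *the contrast contracts and the mean splits*. The input $(1,-1)^\top$ pushes the contrast in one direction but favors neither sign of the mean. One attracting equilibrium with nonzero mean therefore supplies a second by symmetry. We prescribe that equilibrium and solve a linear equation for the one remaining parameter.

**Relation to prior work.** The statements, the mean–contrast coordinates, and the form of the example in Section 3 come from Anonymous (2026). We repeat the classical contraction estimate used there.

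Paired equilibria of an odd saturating map are familiar from the Curie–Weiss equation $y=\tanh(cy)$, as is the device of parametrizing a branch by its root. The same mechanism appears in opinion dynamics (Bizyaeva et al., 2020) and in sharp thresholds for logit fixed points (Wang, 2026). That a term with identical rows does not affect differences is standard in PageRank analysis (Haveliwala & Kamvar, 2003).

The closest earlier sharpness theorem we know concerns nonlinear Markov chains (Butkovsky, 2014, Theorem 2.2). Its nonuniqueness example is a clipped two-state kernel with a continuum of invariant laws. Hsu (2026, Section IV-D) obtains three invariant laws from a two-state kernel with identical rows. Those iterations act on distributions, and neither example gives the theorem below. Our contribution is the construction (3), which attains the adaptive-mixing threshold in closed form.

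## 2 The certificate and its sharpness

Fix an *anchor* $A\in\mathbb R^{N\times d}$ and a *builder* $\mathcal P$, which assigns a nonnegative $N\times N$ matrix with unit row sums to each state $X$. The iteration is

$$X_{t+1}=F_A(X_t),\qquad F_A(X)=\alpha\mathcal P(X)X+\beta A,\qquad 0\le\alpha<1,\quad\beta=1-\alpha. \tag{1}$$

Write $\|X\|=\max_i\|x_i\|_2$ for the maximum-row norm and $\|M\|_\infty$ for the largest absolute row sum, so that $\|MX\|\le\|M\|_\infty\|X\|$. Take $R>0$ with $\|A\|\le R$, and put $B_R=\{X:\|X\|\le R\}$. Assume

$$\|\mathcal P(X)-\mathcal P(Y)\|_\infty\le L_P\|X-Y\|\qquad(X,Y\in B_R), \tag{2}$$

and define the *margin* $m=\beta-\alpha RL_P$.

**Theorem 1 (Convergence and sharpness; Anonymous, 2026).**

*(a) $F_A$ maps $B_R$ into itself. When $m>0$, it contracts $B_R$ with factor at most $q=\alpha(1+RL_P)=1-m$. It then has exactly one fixed point in $B_R$, and all orbits in $B_R$ approach that point geometrically.*

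*(b) Let $0<\alpha<1$ and $\varepsilon>0$, and take $N=2$, $d=1$, $R=1$. Some smooth builder with*

$$\beta<\alpha L_P\le(1+\varepsilon)\beta$$

*and some anchor with $\|A\|=1$ give $F_A$ at least two locally attracting fixed points in $B_1$.*

**Proof of (a).** For $X,Y\in B_R$ we have $\|F_A(X)\|\le\alpha R+\beta R=R$ and

$$\|F_A(X)-F_A(Y)\|\le\alpha\|\mathcal P(X)(X-Y)\|+\alpha\|(\mathcal P(X)-\mathcal P(Y))Y\|\le\alpha(1+RL_P)\|X-Y\|.$$

If $m>0$, Banach's theorem on the closed ball gives a unique fixed point $X^*$, with $\|X_t-X^*\|\le q^t\|X_0-X^*\|$. ∎

**Proof of (b).** Write $X=(y+z,\,y-z)^\top$, with mean $y$ and contrast $z$, so that $\|X\|=|y|+|z|$. Let $A=(1,-1)^\top$. For $0<\delta<1$, define

$$\boxed{\;\mathcal P(X)=(1-\delta)I+\frac\delta2\begin{pmatrix}1+\sin\omega y&1-\sin\omega y\\1+\sin\omega y&1-\sin\omega y\end{pmatrix},\qquad\omega=\frac{\beta+\alpha\delta}{\alpha\sin\delta}.\;} \tag{3}$$

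This matrix is smooth and row stochastic on all of $\mathbb R^2$. Since $\mathcal P(X)X=(1-\delta)X+\delta(y+z\sin\omega y)\mathbf 1$, the update is

$$(y,z)\longmapsto\big(\alpha y+\alpha\delta z\sin\omega y,\ \ \alpha(1-\delta)z+\beta\big). \tag{4}$$

*The Lipschitz constant.* We have $\|\mathcal P(X)-\mathcal P(X')\|_\infty=\delta|\sin\omega y-\sin\omega y'|\le\delta\omega\|X-X'\|$. Taking $X'=0$ and $X=t\mathbf 1$ with $t\to0$ shows that $L_P=\delta\omega$ is the least constant in (2). Thus

$$\alpha L_P=(\beta+\alpha\delta)\,\frac{\delta}{\sin\delta}. \tag{5}$$

This exceeds $\beta$ and tends to $\beta$ as $\delta\downarrow0$. Fix $\delta$ so that it is at most $(1+\varepsilon)\beta$.

*The fixed points.* Let $X_\pm$ have coordinates

$$y_\pm=\pm\frac\delta\omega,\qquad z_*=\frac{\beta}{\beta+\alpha\delta}.$$

The second component of (4) fixes $z_*$. The choice of $\omega$ says that $\alpha\omega z_*\sin\delta=\beta$, so the first component equals $\alpha y_\pm+\beta y_\pm=y_\pm$. Both points lie inside $B_1$, because $\|X_\pm\|=(\beta+\alpha\delta\sin\delta)/(\beta+\alpha\delta)<1$.

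*Attraction.* By the same identity, the Jacobian of (4) at $X_\pm$ is

$$\begin{pmatrix}\alpha+\beta\,\delta/\tan\delta&\pm\alpha\delta\sin\delta\\0&\alpha(1-\delta)\end{pmatrix}. \tag{6}$$

Its operator norm for $|y|+|z|$ is its largest absolute column sum. The first sum is below $\alpha+\beta=1$ because $\delta<\tan\delta$, and the second is below $\alpha$. By differentiability, there is an $r<1$ with $\|F_A(X)-X_\pm\|\le r\|X-X_\pm\|$ on a small ball about $X_\pm$. Each point therefore attracts that ball geometrically. ∎

The proof of Theorem 1 is complete. Nothing below is needed for it.

**An explicit parameter.** One may take $\delta=\tfrac12\min\{1,\beta\varepsilon\}$. Indeed, $\sin\delta\ge\delta-\delta^3/6$ gives $\delta/\sin\delta\le1+\delta$, so (5) is at most $\beta+\delta+\alpha\delta^2\le\beta+2\delta$. For illustration, $\alpha=\beta=1/2$ and $\delta=0.1$ give $\alpha L_P\approx1.102\,\beta$. The attracting states are approximately $(0.9182,-0.9000)^\top$ and $(0.9000,-0.9182)^\top$.

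**Strictly positive weights.** Replacing $\sin$ by $\tanh$ throughout makes every weight strictly positive. The proof is otherwise unchanged, except that the upper-left entry of (6) becomes $\alpha+2\beta\delta/\sinh2\delta$, which is again below one.

**Why the mean is the easier coordinate.** Let $E=\mathbf 1\mathbf 1^\top/2$ and $Q=I-E$. A builder $E+g(z)Q$ leaves the mean contracting, and its fixed contrasts solve

$$g(z)=\frac{z-\beta}{\alpha z}.$$

Two solutions $0<z_1<z_2\le1$ force $\alpha L_P\ge\beta/(z_1z_2)$. Near the threshold, the crossings must therefore crowd toward $z=1$, where the curve meets the stochasticity constraint $g\le1$. A three-crossing proof has to fit $g$ around a hyperbola in this shrinking window, while controlling its range and slope on the whole ball. In (4), the crossings are those of a sine with a line through the origin, and the sine's range and maximal slope are already known.

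## 3 Optimal response without clipping

A sine also removes the smoothing step from the companion result on input response. For an equilibrium $X^*$, define the *frozen average* $S_*=\beta(I-\alpha\mathcal P(X^*))^{-1}$ and the *response* $H=D_AX^*$. When $m>0$, Theorem 1(a) gives, for anchors $A,A'\in B_R$,

$$\|X^*(A)-X^*(A')\|\le(1-m)\|X^*(A)-X^*(A')\|+\beta\|A-A'\|.$$

Hence $\|H\|\le\beta/m$ in the induced maximum-row norm.

**Proposition 1 (Optimality of the response bound; Anonymous, 2026).** *Fix $0<\alpha<1$ and $0<m<\beta$. Along some family of smooth two-token builders with margin $m$ on $B_1$, and anchors interior to $B_1$, one has $S_*\to I$ and $\|H\|\to\beta/m$. The limit holds in both the maximum-row and Euclidean operator norms, and the off-diagonal entries of $H$ are eventually negative. Along a second family, $m\downarrow0$, $S_*\to I$, and $\|H\|\to\infty$.*

**Proof.** We use the form $E+g(z)Q$ of Anonymous (2026, equation (6)), with a sine in place of the smoothly clipped affine function. For $0<\delta<1$, put $A=(1-\delta)(1,-1)^\top$ and

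$$s=\frac{\beta}{\beta+\alpha\delta},\qquad z_0=(1-\delta)s,\qquad g(z)=1-\delta+\delta\sin\frac{(\beta-m)(z-z_0)}{\alpha\delta}.$$

The entries $(1\pm g)/2$ of the builder are nonnegative, and $L_P=(\beta-m)/\alpha$, so the margin is $m$.

For an anchor in $B_1$ with mean $u$ and contrast $v$, the unique equilibrium satisfies $y=u$ and $z-\alpha g(z)z=\beta v$. At our anchor the solution is $z=z_0$. The derivative of $z-\alpha g(z)z$ there is

$$D=\beta+\alpha\delta-(\beta-m)z_0>m.$$

The equilibrium is therefore differentiable in the anchor, and

$$S_*=E+sQ,\qquad H=E+GQ,\qquad G=\beta/D.$$

When $G>1$, both operator norms of $H$ equal $G$, and its off-diagonal entries $(1-G)/2$ are negative. As $\delta\downarrow0$ with $m$ fixed, $s$ and $z_0$ tend to one, so $S_*\to I$ and $G\to\beta/m>1$. Taking $m=\delta\downarrow0$ instead gives $S_*\to I$ and $D\to0$, so $G\to\infty$. ∎

## 4 What the proof uses

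Table 1 lists the requirements of Theorem 1(b) and the fact that settles each.

Table 1: **Each requirement reduces to an elementary property of the sine.**

| Requirement | Fact used |
|---|---|
| Smooth stochastic weights | $\sin$ is smooth and takes values in $[-1,1]$ |
| Exact Lipschitz constant | Its largest absolute slope is $1$, attained at $0$ |
| $\alpha L_P>\beta$ | $\sin\delta<\delta$ |
| $\alpha L_P\le(1+\varepsilon)\beta$ | $\delta/\sin\delta\to1$ |
| A second fixed point | $\sin$ is odd |
| Local attraction | $\delta<\tan\delta$ |

**Scope.** The simplification concerns sharpness, since the convergence proof is the classical one. As in the original theorem, sharpness holds over the class of builders and determines no threshold for a particular softmax or non-local-means kernel. The only earlier proof of Theorem 1 known to us is that of Anonymous (2026). Our comparison rests on the outline in its main text, because its supplementary appendix was not available to us.

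## References

Anonymous. When averaging amplifies: Stability and sensitivity in adaptive mixing. Manuscript under double-blind review for ICLR 2027, 2026.

Anastasia Bizyaeva, Alessio Franci, and Naomi Ehrich Leonard. Nonlinear opinion dynamics with tunable sensitivity. *arXiv preprint arXiv:2009.04332*, 2020.

Oleg A. Butkovsky. On ergodic properties of nonlinear Markov chains and stochastic McKean–Vlasov equations. *Theory of Probability and Its Applications*, 58(4):661–674, 2014. arXiv:1311.6367.

Taher H. Haveliwala and Sepandar D. Kamvar. The second eigenvalue of the Google matrix. Technical report, Stanford University, 2003.

Shun-Pin Hsu. Cross-Sarymsakov conditions for ergodicity of nonlinear Markov chains. *arXiv preprint arXiv:2612.09423*, 2026.

Tongxi Wang. Sharp spectral thresholds for logit fixed points. *arXiv preprint arXiv:2605.15651*, 2026.
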